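# A Sharp Boundary for Post Hoc Confounder Adjustment in Kernel-based Feature Screening

Claude

*Autonomous unpublished manuscript*

**Abstract:** Partial kernel correlation first computes a marginal kernel covariance and then corrects it for confounding factors. We ask how well any correction of this type can screen features, and which confounder kernel is best. Let $L$ of $p$ predictors be retained, with $\ell=\log(p/L)$ and $\log n\ll\ell\ll n$. We assume a common predictor law given the confounder, conditionally independent inactive predictors, nonrandom predictor and response kernels, and moment conditions under which confounding is not negligible. We find the screening boundary, with its exact constant, over all scores that are quasi-convex in the marginal kernel covariance and otherwise use only the response–confounder sample and $o(\ell)$ bits about the predictor and confounder. Partial kernel correlation screening attains it when the confounder kernel is the conditional mean of the response kernel. In a two-population model with a high-dimensional response and a small effect $u$ nearly orthogonal to the confounding, the boundary is $n=c\ell/u^2$ for every fixed Gaussian scale mixture kernel with finite mean scale. Stratifying first needs only $n\gg\ell/u$.

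*Key words and phrases:* Confounding factors, feature screening, high-dimensional response variable, partial kernel correlation, reverse hypercontractivity.

## 1. Introduction

Genetic studies often screen many variants against hundreds of traits, and ancestry influences both. For this situation, Shi et al. (preprint) proposed the partial kernel correlation (pkCor) and the screening procedure PKC-SIS. Their coefficient extends the partial distance correlation of Székely and Rizzo (2014) and leaves the kernel of the confounder to the user. It links a predictor to the response through a single number, their marginal kernel covariance, which is corrected afterwards. For ordinary covariance this order of operations is harmless, since partial correlation is a function of the three pairwise correlations. Is it harmless for kernel covariance? If not, can a better confounder kernel or a better correction formula repair it?

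Earlier work on such corrections mainly concerns validity. Székely and Rizzo (2014) showed that zero partial distance correlation is not equivalent to conditional independence, and Kontemeniotis, Vargiakakis and Tsagris (2025) reported failures in simulations. Chaibub Neto (2018) subtracted from the squared distance covariance its mean under within-stratum permutations, which gives a sample counterpart of our signal $\delta$ below. Cui et al. (2022) used a regression correction for kernel alignment. Other methods remove the confounder before measuring dependence (Zhang et al., 2011; Shah and Peters, 2020; Bergen, Sejdinovic and Didelez, 2026). The closest power analysis that we know is that of Wang and Janson (2022). In their scalar linear model, a conditional randomization test based on marginal covariance loses a constant factor in effect size. We know of no lower bound for corrections of kernel covariance as a class.

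Under the assumptions in Section 3, we obtain three results. First, there is an explicit signal level below which every correction in a large class discards an active predictor with probability tending to one. Second, PKC-SIS succeeds above the same level with a particular confounder kernel, which can be estimated when there are finitely many strata. Third, for effects nearly orthogonal to the confounding, the required value of $n/\ell$ is the square of the order beyond which stratifying first succeeds.

That degenerate and nondegenerate U-statistics fluctuate on different scales is classical (Hoeffding, 1948). The difficulty here is to show that no correction in the class removes the nondegenerate part. We use reverse hypercontractivity (Mossel, Oleszkiewicz and Sen, 2013), which Liu, van Handel and Verdú (2020) and Sahasranand and Tyagi (2021) applied to testing under communication constraints.

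Section 2 defines the coefficients, and Section 3 states the general results. Section 4 treats a high-dimensional response, and Section 5 concludes. All proofs are in the Supplementary Materials at the end.

## 2. Kernel-based Coefficients under Confounding

We observe $n\ge4$ independent copies of $(X_1,\dots,X_p,Y,Z)$, with values in standard Borel spaces. Write $\mathbf X_j,\mathbf Y,\mathbf Z$ for the samples and $D=(\mathbf Y,\mathbf Z)$. A predictor is *active* if it is not conditionally independent of $Y$ given $Z$. The active set is $\mathcal G$, and $s=|\mathcal G|$.

The kernels $k_\phi$ of the predictors and $k_\psi$ of the response are nonrandom, with feature maps $\phi,\psi$ into separable Hilbert spaces. We require $k_\phi(x,x)\le1$ and $Ek_\psi(Y,Y)<\infty$. Laws and kernels may depend on $n$. A prime marks an independent copy, $\|\cdot\|$ is a Hilbert or Hilbert–Schmidt norm, and $\|\cdot\|_q$ is the $L^q$ norm.

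### 2.1 Sample coefficients

For a symmetric $n\times n$ matrix $A$, let $\tilde A$ be its U-centered version (Székely and Rizzo, 2014). This is the orthogonal projection of $A$ onto the symmetric matrices with zero diagonal and zero row sums. It removes additive terms $a_i+a_l$. Put
$$(A\cdot B)=\frac1{n(n-3)}\sum_{i\ne l}\tilde A_{il}\tilde B_{il},\qquad |A|=(A\cdot A)^{1/2}.$$

Let $G_j$, $S$ and $S_\eta$ be the Gram matrices of $X_j$, $Y$ and $Z$, the last under a kernel $k_\eta$. The marginal statistic is $T_j=(G_j\cdot S)$. With $N=S_\eta/|S_\eta|$, or $N=0$ if $|S_\eta|=0$, the sample pkCor is
$$\widehat{\mathcal Q}_j=\frac{T_j-(G_j\cdot N)(S\cdot N)}{d_j\,d_Y},\tag{2.1}$$
where $d_j=|G_j-(G_j\cdot N)N|$, $d_Y=|S-(S\cdot N)N|$ and $0/0=0$. PKC-SIS retains the $L$ predictors with the largest $|\widehat{\mathcal Q}_j|$. All procedures break ties at random.

### 2.2 Signal, noise and the matched kernel

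For a generic predictor $X$, write
$$\phi(X)-E\phi(X)=\mu+\epsilon,\qquad \psi(Y)-E\psi(Y)=\nu+e,$$
where $\mu=\mu(Z)$ and $\nu=\nu(Z)$ are the conditional means of the left sides given $Z$. The cross-covariance operator is the sum of a confounded part $\Gamma=E(\mu\otimes\nu)$ and a direct part $\Delta=E(\epsilon\otimes e)$.

Let $P_0$ be the law that has the same $(X,Z)$ and $(Y,Z)$ marginals and makes $X$ and $Y$ conditionally independent given $Z$. Define
$$\delta=\|\Gamma+\Delta\|^2-\|\Gamma\|^2,\qquad \xi=\langle\Gamma,\epsilon\otimes e\rangle,\qquad \sigma^2=E_0\xi^2 .$$
Thus $\delta$ is the amount by which the squared kernel covariance exceeds its value under $P_0$. We write $\delta_j$ and $\Delta_j$ when $X=X_j$.

The centered response kernel equals $k_*+r$, where
$$k_*(Z,Z')=\langle\nu,\nu'\rangle,\qquad r=\langle\nu,e'\rangle+\langle e,\nu'\rangle+\langle e,e'\rangle .$$
We call $k_*$ the *matched kernel*. Up to additive terms, it is $E\{k_\psi(Y,Y')\mid Z,Z'\}$. Since $E(r\mid Z,Z')=0$, the population partial kernel covariance with $k_\eta=k_*$ equals $\delta$.

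## 3. Boundaries for Sure Screening

### 3.1 Post hoc procedures

A *post hoc procedure* retains the $L$ predictors with the largest real scores $F(T_j,U_j,D)$, subject to two restrictions:

1. The summary $U_j=U(\mathbf X_j,\mathbf Z)$ takes at most $e^{o(\ell)}$ values.
2. The score is quasi-convex in $T_j$: each set $\{t:F(t,U_j,D)\le q\}$ is an interval.

The second restriction allows both one-sided and two-sided rankings. The dependence on $D$ is unrestricted, and $F$ and $U$ may depend on the true law.

Ranking by the exact conditional randomization $p$-value of $T_j$ is post hoc. So is ranking by its exact within-stratum permutation $p$-value when $X_j$ and $Z$ have fixed finite ranges and $\log n=o(\ell)$, with their contingency table as $U_j$. Some restrictions of this kind are needed. An unlimited summary could contain all of $\mathbf X_j$, and an arbitrary score could decode a discrete $\mathbf X_j$ from the digits of $T_j$.

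We make three assumptions.

**Assumption 1.** With $\ell=\log(p/L)$, we have $\log n=o(\ell)$, $\ell=o(n)$ and $s\le L/2$.

**Assumption 2.** All predictors have the same conditional law given $Z$. The inactive predictors are mutually independent given $(Y,Z)$.

**Assumption 3.** We have $\sigma>0$ and, for a constant $C_0$,
$$\|r\|_4\le C_0\sigma,\qquad \|k_*\|_4\le C_0\|k_*\|_2,\qquad \|k_*\|_2\le e^{o(\ell)}\sigma .$$

**Remark 1.** Assumption 2 makes all predictors equally confounded, so that $\Gamma$ and $\sigma$ do not depend on $j$. Assumption 3 excludes negligible confounding. If the laws of $(X,Z)$ and $(Y,Z)$ are fixed and the kernels are fixed and bounded, it holds whenever $\sigma>0$. It also holds in the high-dimensional model of Section 4.

The boundary is
$$\tau=2\sigma\sqrt{2\ell/n}.$$
Throughout, $\beta\in(0,1)$ is an arbitrary constant.

**Theorem 1.** *Under Assumptions 1–3, let $j\in\mathcal G$ satisfy $|\delta_j|\le(1-\beta)\tau$. The probability of retaining $X_j$ tends to zero for*

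*(1) every post hoc procedure;*

*(2) PKC-SIS, whenever $S_\eta$ is chosen as a function of $D$ from a linear space of matrices that is determined by $\mathbf Z$ and has bounded dimension.*

Part (2) covers every nonrandom confounder kernel and every bandwidth computed from $\mathbf Z$. It also covers composites of boundedly many such kernels with weights learned from $D$, and every kernel learned from $D$ on a fixed number of strata.

### 3.2 Kernel choice

The matched kernel attains the boundary. To estimate it, we use one more assumption.

**Assumption 4.** The confounder takes a fixed number $K$ of values, with probabilities bounded away from zero.

In this case, let $\hat k_*(z,z')$ be the average of $k_\psi(Y_i,Y_l)$ over the pairs $i\ne l$ with $Z_i=z$ and $Z_l=z'$. Formula (2.1) applies whether or not $\hat k_*$ is positive definite.

**Theorem 2.** *Under Assumptions 1–3, suppose that $s=o(\ell)$ and $\min_{j\in\mathcal G}|\delta_j|\ge(1+\beta)\tau$.*

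*(1) PKC-SIS with $k_\eta=k_*$ retains all active predictors with probability tending to one.*

*(2) Under Assumption 4, the same holds with $k_\eta=\hat k_*$. If $K=2$, it holds for every kernel whose feature map separates the two strata.*

**Remark 2.** For the matched kernel, the boundary corresponds to a population pkCor of order $\sqrt{\ell/n}$. The sure screening theorem of Shi et al. requires a pkCor of larger order than $n^{-1/4}$. It does not need Assumption 2, but it defines activity by a nonzero pkCor rather than by conditional dependence.

### 3.3 Screening after stratification

For comparison, consider the familiar alternative of computing $T_j$ within each stratum. *Stratified screening* retains the $L$ predictors for which the sum of these $K$ statistics is largest.

**Theorem 3.** *Under Assumptions 1–4, suppose that $s=o(\ell)$ and $\min_{j\in\mathcal G}n\|\Delta_j\|^2/(\sigma\ell)\to\infty$. Then stratified screening retains all active predictors with probability tending to one.*

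**Remark 3.** We have $\delta=\|\Delta\|^2+2\langle\Gamma,\Delta\rangle$. For scalar variables with linear kernels, $\Delta$ is parallel to $\Gamma$, so $\delta$ is linear in a small effect. If instead $\langle\Gamma,\Delta\rangle=o(\|\Delta\|^2)$, the post hoc boundary is
$$n/\ell\sim8\,(\sigma/\|\Delta\|^2)^2 ,$$
whereas $n/\ell\gg\sigma/\|\Delta\|^2$ suffices for stratified screening.

## 4. Application to a High-dimensional Response

Let $Z=\pm1$ with equal probabilities. Given $Z$, let $X_1,\dots,X_p\in\{-1,1\}$ be independent with mean $\rho Z$, where $\rho\in(0,1)$ is fixed, and put $v=1-\rho^2$. The response is
$$Y=\gamma Z+\theta(X_1-\rho Z)+\omega,\qquad \omega\sim N(0,I_m),\tag{4.1}$$
with independent noise and $\|\gamma\|^2=am$ for a fixed $a>0$. The effect size is $u=\|\theta\|^2/\sqrt m>0$.

All kernels that separate two points are proportional after U-centering, so we take $k_\phi(x,x')=xx'$. For the response, let
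$$k_\psi(y,y')=f(\|y-y'\|^2/m),\qquad f(t)=\int e^{-xt}\,dH(x),$$
where $H$ is a fixed probability measure on $(0,\infty)$ with finite mean. This family contains the Gaussian kernels with squared bandwidth proportional to $m$, and their composites. Put $w_0=-f'(2)$, $w_1=-f'(2+4a)$ and
$$c_f=\frac{4\rho^2\{(w_0-w_1)^2+8aw_1^2\}}{v\{(1+\rho^2)(w_0-w_1)+2vw_1\}^2}.$$

**Theorem 4.** *In model (4.1), let Assumption 1 hold, $m\to\infty$, $\log m=o(\ell)$, $u\to0$ and $\gamma^\top\theta=o(\|\theta\|^2)$.*

*(1) If $n\le(1-\beta)c_f\ell/u^2$, every procedure in Theorem 1 discards $X_1$ with probability tending to one.*

*(2) If $n\ge(1+\beta)c_f\ell/u^2$, PKC-SIS with any kernel separating the two strata retains $X_1$ with probability tending to one.*

*(3) If $nu/\ell\to\infty$, stratified screening retains $X_1$ with probability tending to one.*

*(4) The minimum of $c_f$ over this family is $8a\rho^2/[v\{2a(1+\rho^2)^2+v^2\}]$. It is attained by $f(t)=e^{-xt}$ with $x=(4a)^{-1}\log\{1+4a(1+\rho^2)/v\}$.*

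Thus, throughout the range $\ell/n\ll u\ll\sqrt{\ell/n}$, stratified screening finds $X_1$ and every post hoc procedure misses it. The condition on $\gamma^\top\theta$ is typical of diffuse effects. A uniformly oriented $\theta$ has $\gamma^\top\theta=O_P(\|\theta\|)$, so the condition holds in probability when $\|\theta\|\to\infty$. At the boundary, this means $m\ell\gg n$.

## 5. Concluding Remarks

Under Assumptions 1–3 with $s=o(\ell)$, PKC-SIS with the matched kernel is optimal among post hoc procedures, including the constant. The loss in Theorem 4 therefore comes from computing the kernel covariance before adjusting, and no formula in this class recovers it.

The theory does not cover polynomially many predictors, data-dependent predictor or response kernels, or scores that combine several marginal kernel covariances nonlinearly. For a continuous confounder, Theorem 1 applies in full, but Theorem 2 requires $k_*$ to be known.

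## Supplementary Materials

Put $h=\sigma/\sqrt n$, so that $h=o(\tau)$. The letters $c$ and $C$ denote positive constants that do not depend on $n$, and $E'$ integrates over the primed copy. A law of $(X,Y,Z)$ is *admissible* if it has the given $(X,Z)$ and $(Y,Z)$ marginals. We use the same symbol for its $n$-fold product.

### S1. Preliminary bounds

We have $\|\mu\|\le2$, $\|\epsilon\|\le2$ and $|G|\le2$. The three terms of $r$ are orthogonal, $E'r=0$, and $\langle e,\nu'\rangle=E(r\mid Y,Z,Z')$. Viewing $\Gamma$ as an operator,
$$\Gamma e=E'(\langle e,\nu'\rangle\mu')=E'(r\mu'),\qquad \xi=\langle\epsilon,\Gamma e\rangle .$$
By Assumption 3, the $L^4$ norms of $\langle e,\nu'\rangle$, $\|\Gamma e\|$ and $\xi$, and the $L^2$ norm of $\langle e,e'\rangle$, are at most $C\sigma$.

The product $(A\cdot B)$ is the average over distinct indices of terms of the form
$$\tfrac14(A_{13}-A_{14}-A_{23}+A_{24})(B_{13}-B_{14}-B_{23}+B_{24}).\tag{S.1}$$
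For kernel matrices it is therefore a U-statistic of order four. Its variance is at most $4/n$ times the second moment of (S.1) (Hoeffding, 1948).

Let $S_*$ and $R$ be the matrices of $k_*$ and $r$. Then $T=V+W$, where $V=(G\cdot S_*)$ and $W=(G\cdot R)$. Under every admissible $P$, we have $E_PV=\|\Gamma\|^2$ and
$$E_PW=\delta(P),\quad \operatorname{var}_PW\le Ch^2,\quad E|R|^2\le C\sigma^2,\quad E|S_*|^2=\|k_*\|_2^2.\tag{S.2}$$

Changing the $i$th observation of $X$ changes $(G\cdot A)$ by at most $4\sum_l|\tilde A_{il}|/\{n(n-3)\}$. The squares of these bounds sum to at most $48|A|^2/n$. For fixed $A$ and independent observations of $X$, McDiarmid's inequality gives
$$P\{|(G\cdot A)-E(G\cdot A)|\ge t\}\le2\exp\{-nt^2/(24|A|^2)\}.\tag{S.3}$$
We apply this conditionally on $D$ or on $\mathbf Z$.

**Lemma 1.** *Let $\epsilon_i$ be independent and centered with $\|\epsilon_i\|\le2$, and let $A$ be a fixed symmetric matrix with Frobenius norm $\|A\|_F$. For $\ell\ge1$, with probability at least $1-e^{-2\ell}$,*
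$$\Big|\sum_{i\ne l}A_{il}\langle\epsilon_i,\epsilon_l\rangle\Big|\le C\ell\|A\|_F .$$

*Proof.* The sum equals $\sum_l\zeta_l$, where $\zeta_l=2\langle\epsilon_l,\sum_{i<l}A_{il}\epsilon_i\rangle$ are martingale differences. The norm of the inner sum has mean at most $2(\sum_iA_{il}^2)^{1/2}$, so McDiarmid's inequality gives $\|\zeta_l\|_q^2\le Cq\sum_iA_{il}^2$. For martingale differences and $q\ge2$, we have $\|\sum\zeta_l\|_q^2\le(q-1)\sum\|\zeta_l\|_q^2$ (Rio, 2009). Apply Markov's inequality with $q=2\ell$. ∎

### S2. Proof of Theorem 1

We construct two auxiliary admissible laws that move $T$ further up and down than the true law does, yet are close to $P_0$. The next lemma transfers bounds from these laws to the true law. Its first step is a case of reverse hypercontractivity, which we prove directly.

**Lemma 2.** *Let $P$ and $Q$ be admissible, with one-observation density $dQ/dP_0\ge1/2$. Let $U=U(\mathbf X,\mathbf Z)$ take $M$ values. Every event $\mathcal B$ determined by $(U,D)$ satisfies $P(\mathcal B)^4\le M^3Q(\mathcal B)$.*

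*Proof.* Given $Z=z$, the law of $(X,Y)$ under $Q$ is the equal mixture of the product of its marginals and another coupling $Q^\circ$ of them. Let $f_1(X)$ and $f_2(Y)$ be bounded and nonnegative, with means one and standard deviations $s_1$ and $s_2$. Then
$$E_{Q^\circ}(f_1^2f_2^2)\ge(E_{Q^\circ}f_1f_2)^2\ge1-2s_1s_2 ,$$
and hence
$$E_Q(f_1^2f_2^2)\ge\tfrac12(1+s_1^2)(1+s_2^2)+\tfrac12(1-2s_1s_2)\ge1 .$$
By homogeneity, $E_Q(f_1^2f_2^2)\ge(Ef_1)^2(Ef_2)^2$ for all bounded nonnegative $f_1,f_2$. Integrating one observation at a time extends this to functions of $\mathbf X$ and of $\mathbf Y$, conditionally on $\mathbf Z$.

Write $\mathcal B$ as the disjoint union of the events $A_k\cap B_k$, where $A_k=\{U=k\}$ and $B_k$ is determined by $D$. Since $P$ and $Q$ are admissible,
$$Q(A_k\cap B_k\mid\mathbf Z)\ge P(A_k\mid\mathbf Z)^2P(B_k\mid\mathbf Z)^2\ge P(A_k\cap B_k\mid\mathbf Z)^4 .$$
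Apply Jensen's inequality, first over $\mathbf Z$ and then over $k$. ∎

**Lemma 3.** *Let $U=U(\mathbf X,\mathbf Z)$ take $e^{o(\ell)}$ values. Let $I$ be an interval determined by $(U,D)$, possibly empty or unbounded, with $P_0(T\notin I)\le e^{-\ell+o(\ell)}$. If $P$ is admissible and $|\delta(P)|\le(1-\beta)\tau$, then $P([T-h,T+h]\subset I)\to1$.*

*Proof.* *Step 1: reduction.* By (S.2), $|V|\le n\|k_*\|_2$ with probability tending to one. On this event, let $V^\circ$ be the nearest point of $h\mathbb Z$ to $V$. Otherwise put $V^\circ=\infty$. This function of $(\mathbf X,\mathbf Z)$ takes $e^{o(\ell)}$ values by Assumptions 1 and 3, so we may include it in $U$.

Put $t=(1-\beta/2)\tau$ and
$$\mathcal B_+=\{V^\circ<\infty,\ I\subset(-\infty,V^\circ+t]\},\qquad \mathcal B_-=\{V^\circ<\infty,\ I\subset[V^\circ-t,\infty)\}.$$
If $V^\circ<\infty$ and neither event occurs, then $I\supset[V^\circ-t,V^\circ+t]$. By (S.2), $P(|W|\le t-2h)\to1$. It therefore suffices to show that $P(\mathcal B_\pm)\to0$. On $\mathcal B_\pm\cap\{\pm W>t+h\}$ we have $T\notin I$, so
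$$P_0(\mathcal B_\pm,\ \pm W>t+h)\le e^{-\ell+o(\ell)}.\tag{S.4}$$

*Step 2: auxiliary laws.* By conditional independence,
$$\Pi\zeta=\zeta-E_0(\zeta\mid X,Z)-E_0(\zeta\mid Y,Z)+E_0(\zeta\mid Z)$$
defines an orthogonal projection in $L^2(P_0)$, and $\Pi\xi=\xi$. Put $g=\Pi\{\xi\,1(|\xi|\le B\sigma)\}/\sigma$. Then $|g|\le4B$ and $E_0g^2\le1$. Since $\|\xi\|_4\le C\sigma$, a sufficiently large constant $B$ gives
$$E_0(g\xi)=E_0\{\xi^21(|\xi|\le B\sigma)\}/\sigma\ge(1-\beta/8)\sigma .$$

Let $\lambda=(1-\beta/4)\sqrt{2\ell/n}$ and $dP_\pm=(1\pm\lambda g)\,dP_0$. For large $n$, these laws are admissible and have density at least $1/2$. Moreover,
$$\|\Delta(P_\pm)\|^2=\lambda^2E_0\{gg'\langle\epsilon,\epsilon'\rangle\langle e,e'\rangle\}\le C\lambda^2\sigma=o(\tau).$$
Consequently,
$$\pm\delta(P_\pm)=2\lambda E_0(g\xi)+o(\tau)\ge\{1-3\beta/8-o(1)\}\tau .$$

*Step 3: exponential bounds.* Fix a constant $A$ and let
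$$\mathcal D_\pm=\{|R|\le A\sigma,\ |E_\pm(W\mid D)-\delta(P_\pm)|\le Ah\}.$$
This event depends only on $D$. By (S.2), it has probability at least $1-C/A^2$ under every admissible law. On it, $\pm E_\pm(W\mid D)\ge t+h+\beta\tau/10$ for large $n$. Hence (S.3) gives
$$P_\pm(\mathcal D_\pm,\ \pm W\le t+h)\le2e^{-c\ell},\tag{S.5}$$
where $c$ depends on $A$ and $\beta$.

The log-likelihood ratio $\Lambda=\sum_i\log(1\pm\lambda g_i)$ has $P_\pm$-mean at most
$$\{1+o(1)\}n\lambda^2/2=\{(1-\beta/4)^2+o(1)\}\ell .$$
Its summands are bounded by $8B\lambda$ in absolute value. Hoeffding's inequality gives $P_\pm\{\Lambda>(1-\beta/4)\ell\}\le e^{-c\ell}$. Combining this with (S.4) and (S.5), and decreasing $c$ if necessary,
$$P_\pm(\mathcal B_\pm\cap\mathcal D_\pm)\le e^{(1-\beta/4)\ell}e^{-\ell+o(\ell)}+3e^{-c\ell}\le4e^{-c\ell}.$$

*Step 4: transfer.* Lemma 2 yields $P(\mathcal B_\pm\cap\mathcal D_\pm)^4\le4e^{o(\ell)-c\ell}\to0$. Thus $\limsup P(\mathcal B_\pm)\le C/A^2$. Let $A\to\infty$. ∎

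*Proof of Theorem 1.* Let $F$ denote the score of a generic predictor, and put $\alpha=2\ell e^{-\ell}$. Choose a conditional quantile $q=q(D)$ such that
$$P_0(F>q\mid D)\le\alpha\le P_0(F\ge q\mid D).$$
Given $D$, the number of inactive predictors with score at least $q$ is binomial with mean at least $\ell L$. It exceeds $\ell L/2$ with probability tending to one. In that case, a predictor with score at most $q$ survives tie-breaking with probability at most $2/\ell$. It remains to show that the score of $X_j$ is at most $q$ with probability tending to one.

For part (1), apply Lemma 3 to $I=\{t:F(t,U,D)\le q\}$.

For part (2), we have $q\in[0,1]$. The inequality $|\widehat{\mathcal Q}_j|\le q$ holds exactly when $T_j$ lies in the closed interval $J$ with endpoints
$$(G_j\cdot N)(S\cdot N)\pm q\,d_jd_Y .$$
Let $y$ list the coordinates of the projection of $G_j$ on the given linear space, in an orthonormal basis determined by $\mathbf Z$, together with the distance of $G_j$ from that space. This vector has bounded dimension and norm at most $2$, and it depends only on $(\mathbf X_j,\mathbf Z)$. Given $D$, both $(G_j\cdot N)$ and $d_j$ are $1$-Lipschitz in $y$. The endpoints of $J$ are therefore $2|S|$-Lipschitz in $y$.

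Put $b=n(\|k_*\|_2+\sigma)$. By (S.2), $|S|\le b$ with probability tending to one. Let $U$ be $y$ rounded to within $h/(4b)$, which requires $e^{o(\ell)}$ values. If $|S|\le b$, form $I$ by computing the endpoints from $U$ and moving each outward by $h/2$. Otherwise put $I=\mathbb R$.

Then $J\subset I$, so $P_0(T\notin I)\le\alpha$ and Lemma 3 applies. When $|S|\le b$, the endpoints of $I$ are within $h$ of those of $J$. Hence $[T_j-h,T_j+h]\subset I$ implies $T_j\in J$. ∎

### S3. Proof of Theorem 2

**Lemma 4.** *For every fixed $\beta\in(0,1)$, $P_0\{|W|>(1+\beta)\tau\mid D\}=o_P(e^{-\ell})$.*

*Proof.* Under $P_0$ and given $D$, the $\epsilon_i$ are independent and centered. Put $\chi_i=\sum_l\tilde R_{il}\mu_l-(n-3)\Gamma e_i$. Expanding $\langle\mu_i+\epsilon_i,\mu_l+\epsilon_l\rangle$ gives
$$W=E_0(W\mid D)+\frac2n\sum_i\xi_i+\frac{2\sum_i\langle\epsilon_i,\chi_i\rangle+\sum_{i\ne l}\tilde R_{il}\langle\epsilon_i,\epsilon_l\rangle}{n(n-3)}.\tag{S.6}$$
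The first term is $O_P(h)$ by (S.2).

For $i\ne l$, we have $\tilde R_{il}=R_{il}-\bar r_i-\bar r_l+\bar r$, where $\bar r_i=\sum_{l\ne i}R_{il}/(n-2)$ and $\bar r=\sum_i\bar r_i/(n-1)$. Because $E'r=0$, these averages have $L^2$ norm at most $Ch$. Given $(Y_i,Z_i)$, the vectors $R_{il}\mu_l$, $l\ne i$, are independent with mean $\Gamma e_i$. It follows that $E\|\chi_i\|^2\le Cn\sigma^2$.

Thus both $\sum_i\|\chi_i\|^2$ and $\|\tilde R\|_F^2$ are $O_P(n^2\sigma^2)$. Apply Hoeffding's inequality and Lemma 1. Outside an event of conditional probability $3e^{-2\ell}$, the last term of (S.6) is bounded by a function of $D$ that is $O_P(\sigma\ell/n)=o_P(\tau)$.

For the middle term, put $b_i=2\|\Gamma e_i\|\ge|\xi_i|$, $v_i=E_0(\xi_i^2\mid D)$ and $B=(n/\ell)^{1/4}$. The fourth-moment bounds in S1 give
$$\sum_iv_i=n\sigma^2\{1+o_P(1)\},\qquad \sum_ib_i^21(b_i>B\sigma)=o_P(n\sigma^2).$$
Let $t=\sqrt{2\ell/n}/\sigma$, so that $tB\sigma\to0$. Use Taylor's formula when $b_i\le B\sigma$ and Hoeffding's lemma otherwise. This gives
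$$\log E_0\big(e^{\pm t\sum\xi_i}\mid D\big)\le\frac{t^2}2\Big\{e^{tB\sigma}\sum_iv_i+\sum_ib_i^21(b_i>B\sigma)\Big\}=\ell\{1+o_P(1)\}.$$
By Markov's inequality, $|2n^{-1}\sum\xi_i|$ exceeds $(1+\beta/2)\tau$ with conditional probability at most $2\exp[-\{1+\beta-o_P(1)\}\ell]$. ∎

*Proof of part (1).* Take $N=S_*/|S_*|$. The numerator of (2.1) equals $W_j-(G_j\cdot N)(R\cdot N)$.

By (S.1) and Assumption 3, $(R\cdot S_*)$ has mean zero and variance at most $Ch^2\|k_*\|_2^2$. In the same way, $|S_*|=\|k_*\|_2\{1+o_P(1)\}$. Hence the numerator is $W_j+O_P(h)$, uniformly in $j$.

Next consider $d_j^2=|G_j|^2-(G_j\cdot N)^2$. Let $\bar G_{il}=\langle\mu_i,\mu_l\rangle$ and
$$\kappa=E\langle\mu+\epsilon,\mu'+\epsilon'\rangle^2-(\bar G\cdot N)^2 .$$
Apply McDiarmid's inequality to the bounded U-statistic $|G_j|^2$, and apply (S.3) given $\mathbf Z$ to $(G_j\cdot N)$. For every $j$,
$$P\{|d_j^2-\kappa|>(\ell/n)^{1/4}\}\le4e^{-c\sqrt{n\ell}}=o(e^{-\ell}).\tag{S.7}$$

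Since $(\bar G\cdot N)^2\le|\bar G|^2=E\langle\mu,\mu'\rangle^2+o_P(1)$, we have $\kappa\ge E\langle\epsilon,\mu'\rangle^2-o_P(1)$. Also $\xi=E'(\langle\epsilon,\mu'\rangle\langle e,\nu'\rangle)$, so Hölder's inequality gives $\sigma\le C_0\sigma\|\langle\epsilon,\mu'\rangle\|_4$. As $|\langle\epsilon,\mu'\rangle|\le4$, it follows that $\kappa\ge1/(16C_0^4)-o_P(1)$.

Recall that $pe^{-\ell}=L$. The following two statements hold with probability tending to one.

- By Lemma 4, (S.7) and Markov's inequality, all but at most $L/2$ inactive predictors satisfy $|W_j|\le(1+\beta/3)\tau$ and $|d_j^2-\kappa|\le(\ell/n)^{1/4}$.
- By (S.2), (S.7) and $s=o(\ell)$, every active predictor satisfies $|W_j|\ge(1+2\beta/3)\tau$ and the same bound on $d_j^2$.

The active numerators are then nonzero, which forces $d_Y>0$. Every active predictor therefore strictly outranks all inactive predictors outside a set of size at most $L/2$. Since $s\le L/2$, all are retained. ∎

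*Proof of part (2).* First,
$$\sigma^2\le16E\langle e,\nu'\rangle^2=16\langle E(e\otimes e),E(\nu\otimes\nu)\rangle\le C\sigma\|k_*\|_2 .$$
Thus $\|k_*\|_2\ge c\sigma$, and $|S|=O_P(|S_*|)$.

Let $\hat S_*$ be the matrix of $\hat k_*$. Up to additive terms, $\hat S_*-S_*$ consists of the $K^2$ block averages of $R$. With probability tending to one, every stratum has at least $cn$ observations. Given such a $\mathbf Z$, each block average has mean zero and variance at most $Ch^2$.

Hence $|\hat S_*-S_*|=O_P(h)$, and using $\hat k_*$ changes $N$ by $O_P(h/|S_*|)$. Uniformly in $j$, the numerators change by $O_P(h)$ and the $d_j$ by $O_P(n^{-1/2})$. The proof of part (1) still applies.

If $K=2$, all separating kernels have proportional U-centered matrices, and so give the same ranking as $k_*$. ∎

### S4. Proof of Theorem 3

Condition on a $\mathbf Z$ for which all stratum sizes satisfy $n_z\ge cn$. Within stratum $z$, the vectors $\mu$ and $\nu$ are constant. Its statistic is therefore
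$$T_{jz}=\frac1{n_z(n_z-3)}\sum_{i\ne l}\tilde A^{z}_{il}\langle\epsilon_i,\epsilon_l\rangle,\qquad A^z_{il}=\langle e_i,e_l\rangle,$$
with summation and centering inside the stratum. For $\Sigma_z=E(e\otimes e\mid Z=z)$, we have
$$\|\Sigma_z\|^2=E(\langle e,e'\rangle^2\mid Z=Z'=z)\le C\sigma^2 .$$
Hence $\|\tilde A^z\|_F=O_P(n\sigma)$. By Lemma 1 and Markov's inequality, all but $o_P(L)$ inactive scores lie below a common bound that is $O_P(\sigma\ell/n)$.

For an active predictor, $T_{jz}$ has mean $\|\Delta_{jz}\|^2$, where $\Delta_{jz}=E(\epsilon\otimes e\mid Z=z)$. The conditional mean of (S.1) given one observation is $\{\langle\Delta_{jz},\epsilon\otimes e\rangle+\|\Delta_{jz}\|^2\}/2$. Its variance is at most $\|\Delta_{jz}\|^2\|\Sigma_z\|$. The variance formula for U-statistics then gives
$$\operatorname{var}T_{jz}\le C(\sigma\|\Delta_{jz}\|^2/n+\sigma^2/n^2).$$

Put $\pi_j=\sum_z\|\Delta_{jz}\|^2\ge\|\Delta_j\|^2$. By Chebyshev's inequality, $\sum_zT_{jz}\ge\pi_j/2$ except with probability $o(1/\ell)$, uniformly over $\mathcal G$. Since $\min_{j\in\mathcal G}\pi_j\gg\sigma\ell/n$ and $s\le L/2$, a union bound completes the proof. ∎

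### S5. Proof of Theorem 4

Assumptions 2 and 4 hold by construction. Here $\mu=\rho Z$ and $\epsilon=X-\rho Z$, with $E(\epsilon^2\mid Z)=v$ and $E(\epsilon^3\mid Z)=-2\rho vZ$. Let $w=w_0$ if $Z=Z'$ and $w=w_1$ otherwise. Note that $w_0>w_1>0$.

*The noise level.* We have $\|Y-Y'\|^2/m=2+a(Z-Z')^2+\zeta+o(m^{-1/2})$ in $L^8$, where
$$\zeta=\{\|\omega-\omega'\|^2-2m+2(Z-Z')\gamma^\top(\omega-\omega')\}/m$$
and $\|\zeta\|_8=O(m^{-1/2})$. The derivative of $f$ is bounded and continuous, so
$$k_\psi(Y,Y')-E\{k_\psi(Y,Y')\mid Z,Z'\}=-w\zeta+o(m^{-1/2})\quad\text{in }L^4 .$$
The function $r$ is the double centering of the left side. Hence $\|r\|_4=O(m^{-1/2})$.

The centering terms do not contribute to $\Gamma e=\rho E'(Z'r)$. Therefore, in $L^4$,
$$\Gamma e=-\frac{\rho Z}{2m}\big\{(w_0-w_1)(\|\omega\|^2-m)-4w_1Z\gamma^\top\omega\big\}+o(m^{-1/2}).$$
It follows that
$$\sigma^2=vE(\Gamma e)^2\sim\frac{\rho^2v}{2m}\{(w_0-w_1)^2+8aw_1^2\}.\tag{S.8}$$
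Because $\nu(-1)=-\nu(1)$, the quantity $|k_*|$ is nonrandom, and it is bounded. Together with $\log m=o(\ell)$, this verifies Assumption 3.

*The signal.* For $X=X_1$,
$$\delta_1=E\{(\epsilon\epsilon'+2\rho Z'\epsilon)k_\psi(Y,Y')\},\qquad \|\Delta_1\|^2=E\{\epsilon\epsilon'k_\psi(Y,Y')\}.$$
Given $(Z,Z',\epsilon,\epsilon')$, the kernel has mean $\Phi(x)=Ef\{2\chi_m^2(mx/2)/m\}$. Here $\chi_m^2(\cdot)$ is a noncentral chi-square variable, and
$$x=\frac{\|\gamma(Z-Z')+\theta(\epsilon-\epsilon')\|^2}m=a(Z-Z')^2+\frac u{\sqrt m}\{(\epsilon-\epsilon')^2+o(1)\}.$$

Differentiating in the noncentrality gives $\Phi'(x)=Ef'\{2\chi^2_{m+2}(mx/2)/m\}$. This tends to $f'(2+x)$ uniformly on bounded sets. Both $\epsilon\epsilon'$ and $Z'\epsilon$ have mean zero given $(Z,Z')$. The mean value theorem therefore yields
$$\delta_1=-\frac u{\sqrt m}\big[E\{w(\epsilon\epsilon'+2\rho Z'\epsilon)(\epsilon-\epsilon')^2\}+o(1)\big].$$
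Given $(Z,Z')$, the means of $\epsilon\epsilon'(\epsilon-\epsilon')^2$ and $\epsilon(\epsilon-\epsilon')^2$ are $-2v^2$ and $-2\rho vZ$. Applying the same expansion to $\|\Delta_1\|^2$, we obtain
$$\delta_1\sim\frac{uv}{\sqrt m}\{(1+\rho^2)(w_0-w_1)+2vw_1\},\qquad \|\Delta_1\|^2\sim\frac{uv^2}{\sqrt m}(w_0+w_1).$$

*Conclusion.* By (S.8), $\delta_1^2/\tau^2\sim nu^2/(c_f\ell)$, and $n\|\Delta_1\|^2/(\sigma\ell)$ is of order $nu/\ell$. Parts (1)–(3) follow from Theorems 1–3.

For part (4), the Cauchy–Schwarz inequality gives
$$\{(1+\rho^2)(w_0-w_1)+2vw_1\}^2\le\Big\{(1+\rho^2)^2+\frac{v^2}{2a}\Big\}\{(w_0-w_1)^2+8aw_1^2\}.$$
Equality holds when $w_0/w_1=1+4a(1+\rho^2)/v$. For $f(t)=e^{-xt}$, this ratio is $e^{4ax}$. ∎

## References

Bergen, L., Sejdinovic, D. and Didelez, V. (2026). The generalised kernel covariance measure. arXiv:2604.03721.

Chaibub Neto, E. (2018). Using permutations to detect, quantify and correct for confounding in machine learning predictions. arXiv:1805.07465.

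Cui, T., Kumar, Y., Marttinen, P. and Kaski, S. (2022). Deconfounded representation similarity for comparison of neural networks. *Advances in Neural Information Processing Systems* **35**.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *The Annals of Mathematical Statistics* **19**, 293–325.

Kontemeniotis, N., Vargiakakis, R. and Tsagris, M. (2025). On independence testing using the (partial) distance correlation. arXiv:2506.15659.

Liu, J., van Handel, R. and Verdú, S. (2020). Second-order converses via reverse hypercontractivity. *Mathematical Statistics and Learning* **2**, 103–163.

Mossel, E., Oleszkiewicz, K. and Sen, A. (2013). On reverse hypercontractivity. *Geometric and Functional Analysis* **23**, 1062–1097.

Rio, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. *Journal of Theoretical Probability* **22**, 146–163.

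Sahasranand, K. R. and Tyagi, H. (2021). Communication complexity of distributed high dimensional correlation testing. *IEEE Transactions on Information Theory* **67**, 6082–6095.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *The Annals of Statistics* **48**, 1514–1538.

Shi, Y., Li, N., Li, Q., Pan, D. and Wang, J. (preprint). Two kernel-based feature screening procedures for high-dimensional response data. *Statistica Sinica*, SS-2023-0290, doi:10.5705/ss.202023.0290.

Székely, G. J. and Rizzo, M. L. (2014). Partial distance correlation with methods for dissimilarities. *The Annals of Statistics* **42**, 2382–2412.

Wang, W. and Janson, L. (2022). A high-dimensional power analysis of the conditional randomization test and knockoffs. *Biometrika* **109**, 631–645.

Zhang, K., Peters, J., Janzing, D. and Schölkopf, B. (2011). Kernel-based conditional independence test and application in causal discovery. *Proceedings of the 27th Conference on Uncertainty in Artificial Intelligence*, 804–813.
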